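\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\cc}{\mathbf c}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Minimax Matrix Completion using\\ Hybrid Kronecker Product Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid Kronecker model writes a matrix as a sum of Kronecker products whose factors have different shapes. No single rearrangement need make such a matrix low rank, and its terms can nearly cancel. We show that, for any fixed number of terms and dyadic dimensions, every such matrix with bounded entries can be completed from noisy random entries at the minimax rate, in time nearly linear in its size. The configurations and the Kronecker ranks are unknown. No incoherence, identifiability or representation gap is assumed. The estimator satisfies an oracle inequality with leading constant $1+\epsilon$ when the model is only an approximation. The proof rests on two structural results. First, every hybrid sum can be rewritten, in the same configurations, so that the cancellation is bounded independently of the dimensions. Second, the hybrid least squares problem can be solved to relative error $\epsilon$ in linear time, on every input and without adding terms. The results also hold for tensors of bounded partition rank.
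\end{abstract}

\section{Introduction}
A large matrix can be recovered from a small fraction of its entries only if it has a parsimonious description. The usual description is low rank, and its theory is well developed. An incoherent low rank matrix can be recovered exactly \citep{CR09}. A low rank matrix with bounded entries can be estimated from noisy entries with a mean squared error proportional to the number of parameters divided by the number of observations \citep{KMO10,KLT11}.

Kronecker products give a wider class of descriptions. Once the shapes of the two factors, called the \emph{configuration}, are fixed, a sum of Kronecker products is a low rank matrix with its entries rearranged \citep{VP93}. \citet{CCXa} introduced matrix completion with an unknown configuration. They proved that the configuration of a single Kronecker product can be identified under conditions on incoherence, signal strength and a representation gap. They also observed that images are better described by several configurations at once. To avoid estimating such a \emph{hybrid} model jointly, they averaged separate fits, without a guarantee. They left open the joint selection of the configuration and the rank, and the extension to tensors. For fully observed matrices, \citet{CCXb} proposed backfitting and greedy algorithms for the hybrid model, noting that neither is guaranteed to reach a global optimum.

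The obstacle is that the hybrid model has no singular value decomposition. Terms with different configurations can be arbitrarily larger than their sum, and a best approximation need not exist. Analyses of related mixtures of low rank components exclude these effects by requiring each component to be spread out in the rearrangements of the others \citep{TS13,Li20}.

In this article we show that no such condition is needed. Consider a matrix with $N$ entries, and a model with $r$ terms, $k$ distinct configurations and $D$ parameters. We prove three main results.
\begin{enumerate}
\item[(i)] Every matrix in the model is a sum of boundedly many Kronecker products, in the same configurations, whose total norm is comparable to its own (Theorem~\ref{thm:stable}).
\item[(ii)] Hybrid least squares can be solved to relative error $\epsilon$, for every input, in time $O(N)$ (Theorem~\ref{thm:fit}).
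\item[(iii)] If each entry is observed with probability $\tau$, a bounded matrix in the model can be completed with mean squared error $O(D/(\tau N))$ in time $N(\log N)^{O(1)}$, without knowing the model (Theorem~\ref{thm:oracle}). This is the minimax rate (Theorem~\ref{thm:lower}).
\end{enumerate}
The implied constants depend on $r$, $k$ and $\epsilon$. For fixed $k$, a variant of the estimator has both its error and its running time polynomial in $r$. We also obtain a rule that selects all configurations and ranks jointly (Theorem~\ref{thm:select}).

Several earlier ideas enter the proofs. Result (i) combines maximal volume interpolation \citep{GT01} with an induction on the largest block of a family of partitions, of the kind used by \citet{Ka22}. \citet{Sh26} also uses a skeleton approximation to rebalance two cancelling components, in a lemma whose Frobenius bound grows with the dimension. \citet{BDLZ25} bound the partition rank of a limit of tensors of low partition rank, and show that such a tensor is a polynomial in a few of its own contractions. Those statements are algebraic: they do not control norms or errors, and they need not preserve the partitions.

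For (ii), the closest results are the sketching algorithms of \citet{SWZ19} and \citet{MWZ22} for the CP, Tucker and tensor network formats. We borrow from them the idea of replacing one group of factors at a time by the solution of a sketched regression. In those formats each mode has a low rank unfolding. Here the terms of other configurations contaminate every sketch. The new step is to treat the contamination as a further set of unknowns, of lower order, and to eliminate these in turn.

Section~\ref{sec:model} defines the model and Section~\ref{sec:method} describes the procedures. The theorems are stated in Section~\ref{sec:analysis}. Section~\ref{sec:example} gives two examples of cancellation, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

\textbf{Notation:} We write $[d]=\{1,\dots,d\}$ and $\bar S=[d]\setminus S$. For arrays, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|\cdot\|_F$ is the associated norm, and $\dist$ is the distance in that norm. The spectral norm is $\|\cdot\|_{\op}$. The symbol $C$ denotes an absolute constant and $C_k$ a computable constant depending only on $k$. Both may differ between occurrences.

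\section{Hybrid Kronecker Matrix Completion}\label{sec:model}
\subsection{The hybrid model and the matrix completion}
Let $P$ and $Q$ be powers of two, as in \citet{CCXb}, and put $N=PQ\ge4$. A Kronecker product $\bm A\otimes\bm B\in\mathbb R^{P\times Q}$ has configuration $(p,q)$ if $\bm A$ is $p\times q$. We exclude $(1,1)$ and $(P,Q)$, and identify $(P,1)$ with $(1,Q)$, since both describe rank one matrices.

\begin{defi}[{\bf Hybrid model}]
A model is a multiset $\cc=\{(p_1,q_1),\dots,(p_s,q_s)\}$ of configurations. Its set of matrices and its number of parameters are
\[
\M_\cc=\Big\{\sum_{i=1}^s\bm A_i\otimes\bm B_i:\ \bm A_i\in\mathbb R^{p_i\times q_i},\ \bm B_i\in\mathbb R^{P/p_i\times Q/q_i}\Big\},
\qquad D_\cc=\sum_{i=1}^s\Big(p_iq_i+\frac{N}{p_iq_i}\Big).
\]
We write $\mathfrak M(r,k)$ for the set of models with at most $r$ terms and at most $k$ distinct configurations. It includes the empty model, for which $\M_\cc=\{\bm 0\}$ and $D_\cc=0$.
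\end{defi}
The multiplicity of a configuration in $\cc$ plays the role of its Kronecker rank. There are at most $\{(r+1)(1+\log_2N)^2\}^k$ models in $\mathfrak M(r,k)$.

The signal $\bm X$ is corrupted to $\bm Y=\bm X+\sigma\bm E$, where $\bm E$ has IID standard Gaussian entries and $\sigma\ge0$. Each index belongs to the observed set $\Omega$ with probability $\tau$, independently of the others and of $\bm E$. Let $P_\Omega\bm Y$ be $\bm Y$ with its unobserved entries set to zero. Our procedures use the data through
\[
\tilde{\bm Y}=\tau^{-1}P_\Omega\bm Y .
\]

The rearrangement $\mathcal R_{p,q}$ is the permutation of entries that sends $\bm A\otimes\bm B$ to $\mathrm{vec}(\bm A)\mathrm{vec}(\bm B)^T$. For a nonempty model, define
\[
\|\bm H\|_\cc=\max_{(p,q)\in\cc}\|\mathcal R_{p,q}[\bm H]\|_{\op}.
\]
Equivalently, $\|\bm H\|_\cc$ is the maximum of $\langle\bm H,\bm U\rangle$ over Kronecker products $\bm U$ with $\|\bm U\|_F=1$ and a configuration in $\cc$.

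\subsection{Connection to partition rank}\label{sec:array}
Number the rows and columns from zero and write their indices in binary. In a product of configuration $(p,q)$, the factor $\bm A$ depends on the leading $\log_2p$ row digits and the leading $\log_2q$ column digits. The factor $\bm B$ depends on the remaining digits.

Given $k$ configurations, cut the two strings of digits at every place where one of the configurations cuts them. This gives $d\le2k+2$ nonempty groups of digits, which we call \emph{modes}. A matrix becomes an array on a product $I_1\times\dots\times I_d$.

For $S\subseteq[d]$, let $I_S=\prod_{\ell\in S}I_\ell$ and $V_S=\mathbb R^{I_S}$, with $V_\emptyset=\mathbb R$. If $a\in V_S$ and $b\in V_T$ with $S,T$ disjoint, their product $ab\in V_{S\cup T}$ has entries $a(x_S)b(x_T)$, and $\|ab\|_F=\|a\|_F\|b\|_F$. Each configuration corresponds to a nonempty proper subset of $[d]$, and the matrices in $\M_\cc$ are exactly the arrays
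\begin{equation}\label{eq:array}
\sum_{i=1}^s a_ib_i,\qquad a_i\in V_{S_i},\quad b_i\in V_{\bar S_i}.
\end{equation}
This is a partition rank decomposition \citep{Na20} with prescribed partitions.

\section{Methodology}\label{sec:method}
The procedure has three parts. The first fits a given model to a complete matrix. The second uses such fits to complete $\bm X$ under a given model. The third compares the models.

\subsection{Least Squares Fit}
Let $\bm Z$ be any matrix, viewed as an array as in Section~\ref{sec:array}. Draw independent standard Gaussian vectors $g_{\ell,i}\in\mathbb R^{I_\ell}$ for $\ell\in[d]$ and $i\in[m]$. To \emph{contract} mode $\ell$ of an array with a vector $g$ is to multiply the array by $g(x_\ell)$ and sum over $x_\ell$.

\begin{defi}[{\bf Slice spaces}]
A slice of $\bm Z$ on $S$ is an element of $V_S$ obtained by contracting each mode $\ell\notin S$ with one of $g_{\ell,1},\dots,g_{\ell,m}$. The space $\A^m_S\subseteq V_S$ is the span of all products $f_1\cdots f_l$, $l\ge1$, where $f_1,\dots,f_l$ are slices on the blocks of a partition of $S$. We put $\A^m_\emptyset=\mathbb R$.
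\end{defi}
Each slice space is spanned by at most $d^dm^{d^2}$ explicit arrays, a number that does not depend on $N$. Algorithm~\ref{alg:fit} looks for the factors only in these spaces.

\begin{algorithm}[ht]
\caption{Hybrid Least Squares Fit}\label{alg:fit}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} matrix $\bm Z$, model $\cc\in\mathfrak M(r,k)$, accuracy $\epsilon\in(0,1]$, tolerance $\zeta>0$.
\STATE With $m=\lceil(2r/\epsilon)^{C_k}\rceil$, compute bases of the spaces $\A^m_{S_i}$ and $\A^m_{\bar S_i}$.
\STATE Minimize $\|\bm Z-\sum_ia_ib_i\|_F^2$ over $a_i\in\A^m_{S_i}$ and $b_i\in\A^m_{\bar S_i}$, to within $\zeta/2$ of the infimum.
\STATE Return $\sum_ia_ib_i$.
\end{algorithmic}
\end{algorithm}

Step 3 minimizes a quartic polynomial in a bounded number of variables. In the \emph{linear variant}, Steps 3 and 4 are replaced by the orthogonal projection of $\bm Z$ onto the span of all the products $a_ib_i$ allowed in Step 3. This is an ordinary regression. Its output is a sum of at most $kd^dm^{d^2}$ Kronecker products with configurations in $\cc$.

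\subsection{Estimation}\label{sec:estimation}
Applying Algorithm~\ref{alg:fit} directly to $\tilde{\bm Y}$ gives no useful guarantee, because $\|\tilde{\bm Y}-\bm X\|_F$ can be far larger than $\|\bm X\|_F$. Algorithm~\ref{alg:complete} therefore alternates two steps. A greedy step extracts the Kronecker products that stand out from the noise in the current residual. A refit then compresses the result back to the model.

The greedy step is essentially that of \citet{CCXb}, and we analyze it by the energy argument of \citet{FK99}. The alternation resembles the use of approximate projections by \citet{HIS15}.

Let $\alpha$ bound the entries of $\bm X$, and fix $\epsilon\in(0,1]$. The tuning parameters are
\begin{equation}\label{eq:tuning}
\lambda_\cc=C_0(\alpha+\sigma)\sqrt{D_\cc/\tau},\qquad \eta=\frac{\epsilon}{100},\qquad
J=\Big\lceil\Big(\frac{18K}{\eta}\Big)^2\Big\rceil,\qquad \kappa=\frac{1000K^2}{\eta}.
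\end{equation}
Here $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:noise}, and $K=K(2r',2k)$ is the constant of Theorem~\ref{thm:stable}. The number $r'\ge r$ bounds the number of terms returned by Algorithm~\ref{alg:fit} at accuracy $\eta$. Thus $r'=r$ unless the linear variant is used.

\begin{algorithm}[ht]
\caption{Matrix Completion with a Fixed Hybrid Model}\label{alg:complete}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} matrix $\tilde{\bm Y}$, nonempty model $\cc$. Set $\bm X_0=\bm 0$ and $L=\lceil\log_2N\rceil$.
\FOR{$t=0,\dots,L-1$}
\STATE Set $\bm Z_0=\bm X_t$.
\FOR{$j=0,\dots,J-1$}
\STATE By the power method, find a Kronecker product $\bm U_j$ with a configuration in $\cc$ such that $\|\bm U_j\|_F=1$ and $\theta_j:=\langle\tilde{\bm Y}-\bm Z_j,\bm U_j\rangle\ge\frac12\|\tilde{\bm Y}-\bm Z_j\|_\cc$.
\STATE If $\theta_j\le4\lambda_\cc$, leave the inner loop. Otherwise set $\bm Z_{j+1}=\bm Z_j+\theta_j\bm U_j$.
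\ENDFOR
\STATE Let $\bm Z$ be the $\bm Z_j$ with the smallest computed $\theta_j$.
\STATE Let $\bm X_{t+1}$ be the output of Algorithm~\ref{alg:fit} on $\bm Z$, with accuracy $\eta$ and tolerance $\lambda_\cc^2$.
\ENDFOR
\STATE Return $\hat{\bm X}_\cc=\bm X_L$.
\end{algorithmic}
\end{algorithm}

Steps 5 and 9 are randomized. Each is repeated $\lceil C_k\log(Nr/\epsilon)\rceil$ times, and the best outcome is kept. For the empty model we put $\hat{\bm X}_\cc=\bm 0$.

\subsection{Configuration Determination}
We run Algorithm~\ref{alg:complete} for every model and minimize an information criterion:
\begin{equation}\label{eq:ic}
\hat\cc=\argmin_{\cc\in\mathfrak M(r,k)}\ \big\{\|\tilde{\bm Y}-\hat{\bm X}_\cc\|_F^2+\kappa\lambda_\cc^2\big\},\qquad \hat{\bm X}=\hat{\bm X}_{\hat\cc}.
\end{equation}
When the model itself is of interest, we report the smallest one whose fit agrees with $\hat{\bm X}$, in the manner of \citet{Le91}:
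\begin{equation}\label{eq:select}
\check\cc=\argmin_{\cc\in\mathfrak M(r,k)}\ \big\{D_\cc:\ \|\hat{\bm X}_\cc-\hat{\bm X}\|_F\le3\sqrt\kappa\,\lambda_\cc\big\}.
\end{equation}

\section{Theoretical Analysis}\label{sec:analysis}
\subsection{Assumptions}
Theorems~\ref{thm:stable} and \ref{thm:fit} need no assumptions. The statistical upper bounds use the following two.

\begin{assump}[{\bf Bounded entries}]\label{a:bounded}
We have $\max_{i,j}|X_{ij}|\le\alpha$, where $\alpha>0$. The values $\alpha$, $\sigma$ and $\tau$ are known.
\end{assump}
\begin{assump}[{\bf Observing rate}]\label{a:rate}
The expected number of observations satisfies $\tau N\ge\sqrt N\log^2N$.
\end{assump}
Every nonempty model has at least $2\sqrt N$ parameters. Assumption~\ref{a:rate} is therefore within a logarithmic factor of the size of the smallest possible model.

Running times count operations on real numbers, including Gaussian draws and extraction of real roots of univariate polynomials. Roots other than square roots are needed only in Step 3 of Algorithm~\ref{alg:fit}, where the degree does not depend on $N$.

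\subsection{Properties of the hybrid model}
\begin{thm}[{\bf Bounded cancellation}]\label{thm:stable}
There is a constant $K(r,k)=(2r)^{C_k}$ with the following property. If $\cc\in\mathfrak M(r,k)$ is nonempty and $\bm W\in\M_\cc$, then $\bm W$ is a sum of at most $K(r,k)$ Kronecker products $\bm W_i$, each with a configuration in $\cc$, such that
\[
\sum_i\|\bm W_i\|_F\le K(r,k)\,\|\bm W\|_F .
\]
Consequently, for every matrix $\bm H$,
\begin{equation}\label{eq:dual}
|\langle\bm H,\bm W\rangle|\le K(r,k)\,\|\bm H\|_\cc\,\|\bm W\|_F .
\end{equation}
\end{thm}
Taking $\bm H=\bm W$ gives $\|\bm W\|_F\le K(r,k)\|\bm W\|_\cc$. However its terms cancel, a hybrid matrix has a large singular value in one of its own rearrangements. We apply the theorem to differences of hybrid matrices, over whose terms we have no control.

\begin{thm}[{\bf Global least squares}]\label{thm:fit}
For every matrix $\bm Z$, Algorithm~\ref{alg:fit} returns $\bm X'\in\M_\cc$ such that, with probability at least $1/2$,
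\begin{equation}\label{eq:fit}
\|\bm Z-\bm X'\|_F^2\le(1+\epsilon)\dist^2(\bm Z,\M_\cc)+\zeta .
\end{equation}
It takes at most $N(2r/\epsilon)^{C_k}+\exp\{(2r/\epsilon)^{C_k}\}$ operations. The linear variant has the same guarantee \eqref{eq:fit}, returns at most $(2r/\epsilon)^{C_k}$ terms, and takes at most $N(2r/\epsilon)^{C_k}$ operations.
\end{thm}

\textbf{Remark:} A superpolynomial dependence on $r$ is to be expected if no terms may be added. Sums with the three configurations $(p,1)$, $(1,q)$ and $(p,q)$ are the slice rank decompositions of a three-way array, and slice rank is NP-hard \citep{BILPS21}.

\subsection{Properties of the recovered matrix}
In the next theorem $\bm X$ is an arbitrary bounded matrix. It need not belong to any of the models.

\begin{thm}[{\bf Oracle inequality}]\label{thm:oracle}
Under Assumptions~\ref{a:bounded} and \ref{a:rate}, with probability at least $1-1/N$, the estimator \eqref{eq:ic} satisfies
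\[
\frac{\|\hat{\bm X}-\bm X\|_F^2}{N}\le\min_{\cc\in\mathfrak M(r,k)}
\left\{(1+\epsilon)\frac{\dist^2(\bm X,\M_\cc)}{N}+K_*\frac{(\alpha+\sigma)^2D_\cc}{\tau N}\right\},
\]
where $K_*=4C_0^2\kappa\le(2r)^{C_k}/\epsilon$. It is computed in at most
\[
N(2r\epsilon^{-1}\log N)^{C_k}+(\log N)^{C_k}\exp\{(2r/\epsilon)^{C_k}\}
\]
operations. With the linear variant, the inequality holds with $K_*\le(2r/\epsilon)^{C_k}$, and the second term of the running time is absent.
\end{thm}

\begin{thm}[{\bf Lower bound}]\label{thm:lower}
Let $\cc\in\mathfrak M(r,k)$ be nonempty and $\tau\le1/2$. Every estimator $\bm X'$, even one that knows $\cc$, satisfies
\[
\sup_{\bm X\in\M_\cc,\ \max|X_{ij}|\le\alpha}\ \frac{\mathbb E\|\bm X'-\bm X\|_F^2}{N}
\ge\frac1{256\,r}\min\left\{\alpha^2,\ \frac{(\alpha+\sigma)^2D_\cc}{\tau N}\right\}.
\]
\end{thm}
Theorem~\ref{thm:lower} is a standard two-point argument, included to cover all noise levels. To compare the bounds, apply Theorem~\ref{thm:oracle} with the true model and with the empty one, and clip the entries of $\hat{\bm X}$ to $[-\alpha,\alpha]$. Clipping does not increase the error, and the exceptional event then adds at most $4\alpha^2/N$ to the risk. The two bounds thus agree up to a factor depending only on $r$ and $k$. In particular, the term in $\alpha$ cannot be removed under our assumptions, even when $\sigma=0$.

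\subsection{Property of the estimated configurations}
A gap is needed only to identify the model. For $\bm X\in\M_{\cc_0}$ with $\bm X\ne\bm0$, define the representation gap by
\[
\psi=\min\big\{\dist(\bm X,\M_\cc)/\|\bm X\|_F:\ \cc\in\mathfrak M(r,k),\ \cc\ne\cc_0,\ D_\cc\le D_{\cc_0}\big\}.
\]

\begin{thm}[{\bf Joint selection}]\label{thm:select}
Suppose Assumptions~\ref{a:bounded} and \ref{a:rate} hold and $\bm X\in\M_{\cc_0}$ with $\cc_0\in\mathfrak M(r,k)$. Use Algorithm~\ref{alg:fit} as stated, rather than its linear variant. With probability at least $1-1/N$, the model \eqref{eq:select} satisfies
\[
D_{\check\cc}\le D_{\cc_0}\qquad\text{and}\qquad
\|\hat{\bm X}_{\check\cc}-\bm X\|_F^2\le7K_*(\alpha+\sigma)^2D_{\cc_0}/\tau .
\]
On the same event, $\check\cc=\cc_0$ whenever $\tau\psi^2\|\bm X\|_F^2>7K_*(\alpha+\sigma)^2D_{\cc_0}$.
\end{thm}

\textbf{Remark:} Take $r=k=1$ and $N^{1/4+\delta}\le p_0q_0\le N^{3/4-\delta}$ with $0<\delta<1/4$, the setting of \citet{CCXa}. Let $\mu$ be their incoherence parameter and $\rho=\|\bm X\|_F^2/(N\sigma^2)$ the signal-to-noise ratio. Our gap is at least theirs. With $\alpha=\mu^2\|\bm X\|_F/\sqrt N$, our condition follows from $\tau\psi^2\gg(\mu^4+\rho^{-1})N^{-1/4-\delta}$. They require $\tau\psi^4\gg(\mu^4+\rho^{-1}\log N)N^{-2\delta}$, although their rule needs no tuning.

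We do not compare with the recovery bound printed in their Theorem 3. Its noise term is of smaller order than the error of estimating the larger factor when the smaller one is known, so it appears to contain a scaling error.

\textbf{Remark:} The proofs use only the form \eqref{eq:array}. They apply to general $P$ and $Q$ when the candidate values of $p$, and those of $q$, form chains under divisibility. They also apply to Kronecker products of tensors of fixed order, and to $d$-way tensors of bounded partition rank. In the last two cases the constants also depend on the order.

\section{Examples}\label{sec:example}
Let $P=Q=n^2$, where $n\ge8$ is a power of two. Write the row index as $(x_1,x_2)$ and the column index as $(x_3,x_4)$, with $0\le x_\ell<n$. For an $n\times n$ matrix $a$, let $a_{12}$ denote the array $a(x_1,x_2)$, and similarly for other pairs. The configurations $(n^2,1)$ and $(n,n)$ give products $a_{12}b_{34}$ and $a'_{13}b'_{24}$, respectively.

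\subsection{Unbounded cancellation with two terms}
Let $u(x,y)=1\{x=y=0\}$ and $w(x,y)=1\{x=y\ne0\}$. Since $u_{12}u_{34}=u_{13}u_{24}$, the two-term matrices
\[
\bm W_t=t^{-1}\big[(u+tw)_{12}(u+tw)_{34}-(u-tw)_{13}(u-tw)_{24}\big]
\]
converge, as $t\to0$, to $\bm W_0=w_{12}u_{34}+u_{12}w_{34}+w_{13}u_{24}+u_{13}w_{24}$.

Suppose that $\bm W_0=a_{12}b_{34}+a'_{13}b'_{24}$. Fixing $(x_3,x_4)$ in $\bm W_0$ gives an $n\times n$ matrix that differs from $b(x_3,x_4)a$ by rank at most one. At $(0,0)$ this matrix is $w$, so $a$ has rank at least $n-2$. By symmetry, so does $b$. When $x_3$ and $x_4$ are both nonzero, the matrix has rank at most one, which forces $b(x_3,x_4)=0$. Then $b$ has rank at most two, a contradiction.

The two-term model is therefore not closed, and the tolerance $\zeta$ in Theorem~\ref{thm:fit} is necessary. By compactness, the terms of any two-term representations of $\bm W_t$ diverge as $t\to0$. Theorem~\ref{thm:stable} must thus allow more terms than it starts with.

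\subsection{The commutation matrix}
With one configuration, \eqref{eq:dual} holds with the constant $\sqrt r$. With two it does not. Let $\bm W$ have entries $1\{x_1=x_4,\ x_2=x_3\}$. Both rearrangements of $\bm W$ are permutation matrices, so $\|\bm W\|_\cc=1$ and $\|\bm W\|_F=n$. Yet $\bm W$ is a sum of only $n^{\sqrt2+o(1)}$ products in these two configurations; see \citet[Theorem 2.2]{ZRL26} and the references there. Hence $K(r,2)$ cannot be smaller than $r^{1/\sqrt2-o(1)}$.

\section{Conclusion}\label{sec:conclusion}
For a fixed number of terms, hybrid Kronecker matrices can be completed at the same rate per parameter as low rank matrices, in nearly linear time. The order of the error is unaffected by not knowing the configurations, or by degeneracy among the terms.

The constants $C_k$ given by our inductions are very large. The algorithms, as tuned here, establish what is possible and are not proposed for direct use. It would be useful to find the smallest sketch size for which Theorem~\ref{thm:fit} holds, and the best dependence on $r$ that an efficient estimator can attain. We have not treated exact recovery of incoherent matrices from noiseless entries, or configurations that do not come from chains of divisors.

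\newpage
\appendix
\centerline{\bf\Large Appendix}
\bigskip

For $x\ge1$, we write $\poly(x)$ for a quantity bounded by $(2x)^{C'}$, where $C'$ is computable and depends only on the number $d$ of modes.

\section{Proof of Theorem~\ref{thm:stable}}
Let $\F$ be a family of partitions of a nonempty set $G\subseteq[d]$. An \emph{$\F$-product} is an array $\prod_{S\in\pi}f_S$ with $\pi\in\F$ and $f_S\in V_S$. Call $\F$ \emph{closed} if it contains every refinement of each of its members.

\begin{lem}[Stable decomposition]\label{lem:stable}
Let $\F$ be closed, and let $W\in V_G$ be a sum of at most $t$ $\F$-products. Then $W$ is a sum of $\poly(t)$ $\F$-products, each of norm at most $\poly(t)\|W\|_F$.
\end{lem}
\begin{proof}
We use induction on $|G|$ and, for fixed $G$, on $|\F|$. There is nothing to prove if $W=0$, which covers $\F=\emptyset$. If $\{G\}\in\F$, then $W$ is itself an $\F$-product.

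Otherwise, let $S$ be a block of largest size among all partitions in $\F$, and let $T=G\setminus S\ne\emptyset$. Define
\[
\F'=\{\pi\in\F:S\notin\pi\},\qquad \F_T=\{\pi\setminus\{S\}:S\in\pi\in\F\}.
\]
By the choice of $S$, no block of a member of $\F'$ contains $S$. Hence $\F'$ is closed. The family $\F_T$ of partitions of $T$ is closed as well. Write
\[
W=\sum_ia_ib_i+W',
\]
where $a_i\in V_S$, the $b_i$ are at most $t$ $\F_T$-products, and $W'$ is a sum of at most $t$ $\F'$-products. After discarding dependent $b_i$ and adjusting the $a_i$, we may assume that $b_1,\dots,b_l$ are linearly independent. If $l=0$, apply the induction hypothesis for $\F'$.

\emph{Interpolation points.} For $y\in I_T$, define $w(y)>0$ by
\[
w(y)^2=\|W(\cdot,y)\|_F^2+\|W\|_F^2/|I_T| ,
\]
so that $\|w\|_F=\sqrt2\|W\|_F$. Choose $y_1,\dots,y_l\in I_T$ to maximize
\[
\big|\det[b_i(y_j)]_{i,j}\big|\Big/\prod_{j}w(y_j).
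\]
The maximum is positive by independence. So there are $h_1,\dots,h_l$ in the span of the $b_i$ such that $b_i=\sum_jb_i(y_j)h_j$ for all $i$. By Cramer's rule, $h_j(y)$ is the determinant with $y_j$ replaced by $y$, divided by the original determinant. Maximality gives $|h_j(y)|\le w(y)/w(y_j)$. Therefore
\begin{equation}\label{eq:interp}
\|W(\cdot,y_j)\|_F\,\|h_j\|_F\le w(y_j)\|h_j\|_F\le\sqrt2\,\|W\|_F .
\end{equation}

\emph{Removing the block $S$.} Interpolation reproduces each $b_i$, so
\[
W'':=W-\sum_jW(\cdot,y_j)h_j=W'-\sum_jW'(\cdot,y_j)h_j .
\]
The first expression and \eqref{eq:interp} give $\|W''\|_F\le(1+\sqrt2t)\|W\|_F$.

Now consider the second expression. Fixing $x_T=y_j$ in an $\F'$-product leaves a product over a partition of $S$. This partition has at least two blocks, since no original block contains $S$. Multiplying by any $b_i$ gives a product over a partition that refines a member of $\F$ and does not have $S$ as a block. That is an $\F'$-product. Hence $W''$ is a sum of at most $t+t^3$ $\F'$-products.

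Apply the induction hypothesis to $W''$ with the family $\F'$, and to each $h_j$ with the family $\F_T$. Multiply the terms obtained for $h_j$ by $W(\cdot,y_j)$. The results are $\F$-products, and by \eqref{eq:interp} each has norm at most $\poly(t)\|W\|_F$. Together with the terms of $W''$, they sum to $W$. The depth of the induction is bounded in terms of $d$, so all bounds remain $\poly(t)$.
\end{proof}

To prove the theorem, take $G=[d]$, and let $\F$ consist of all refinements of the partitions $\{S_i,\bar S_i\}$ in \eqref{eq:array}. Every $\F$-product is a Kronecker product with a configuration in $\cc$. Since $d\le2k+2$, Lemma~\ref{lem:stable} gives the decomposition. Summing the inequalities $|\langle\bm H,\bm W_i\rangle|\le\|\bm H\|_\cc\|\bm W_i\|_F$ gives \eqref{eq:dual}.\qed

\section{Proof of Theorem~\ref{thm:fit}}
The first lemma is the sketched regression bound of \citet{Sa06}, proved here for product Gaussian vectors. For a nonempty proper subset $S\subset[d]$, put $g^i=\prod_{\ell\notin S}g_{\ell,i}\in V_{\bar S}$. We view $F\in V_{[d]}$ as an $I_S\times I_{\bar S}$ matrix, so that $Fg^i\in V_S$ is a contraction of $F$.

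\begin{lem}[Sketched regression]\label{lem:sketch}
Fix $F\in V_{[d]}$ and $b_1,\dots,b_l\in V_{\bar S}$ with $l\le n$. Let $\epsilon,\delta\in(0,1]$ and $m\ge8\cdot3^dn^2/(\epsilon\delta)$. With probability at least $1-\delta$, there are $\tilde a_1,\dots,\tilde a_l$ in the span of $Fg^1,\dots,Fg^m$ such that
\[
\Big\|F-\sum_j\tilde a_jb_j\Big\|_F^2\le(1+\epsilon)\min_{a_1,\dots,a_l\in V_S}\Big\|F-\sum_ja_jb_j\Big\|_F^2 .
\]
\end{lem}
\begin{proof}
We have $\mathbb E[g^i(g^i)^T]=I$ and $\mathbb E\langle f,g^i\rangle^4\le3^d\|f\|_F^4$ for $f\in V_{\bar S}$. The second bound follows by induction on the number of modes. Indeed, integrating out one mode gives $3\,\mathbb E(\sum_x\xi_x^2)^2$, where $\xi_x$ is the contraction of $f(x,\cdot)$ over the other modes. By Minkowski's inequality this is at most $3\{\sum_x(\mathbb E\xi_x^4)^{1/2}\}^2$.

Let $\Sigma=m^{-1}\sum_ig^i(g^i)^T$. By the Cauchy--Schwarz inequality, $f^T\Sigma f'$ has mean $\langle f,f'\rangle$ and variance at most $3^d\|f\|_F^2\|f'\|_F^2/m$.

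We may assume that the $b_j$ are not all zero. Let the columns of $B$ be an orthonormal basis of their span, and let $R=F-FBB^T$. The minimum in the lemma is $\|R\|_F^2$, and $RB=0$. With $M=B^T\Sigma B$,
\[
\mathbb E\|M-I\|_F^2\le3^dn^2/m,\qquad \mathbb E\|R\Sigma B\|_F^2\le3^dn\|R\|_F^2/m .
\]
By Markov's inequality, with probability at least $1-\delta$ we have both $\|M-I\|_F\le1/2$ and $\|R\Sigma B\|_F^2\le\epsilon\|R\|_F^2/4$. On this event set
\[
\tilde A=F\Sigma BM^{-1}=FB+R\Sigma BM^{-1}.
\]
Its columns lie in the span of the $Fg^i$, and
\[
\|F-\tilde AB^T\|_F^2=\|R\|_F^2+\|R\Sigma BM^{-1}\|_F^2\le(1+\epsilon)\|R\|_F^2 .
\]
Expressing the columns of $B$ through the $b_j$ puts $\tilde AB^T$ in the required form.
\end{proof}

Two closure properties of the slice spaces follow directly from their definition.
\begin{enumerate}
\item[(a)] If $S$ and $T$ are disjoint, $a\in\A^m_S$ and $b\in\A^m_T$, then $ab\in\A^m_{S\cup T}$.
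\item[(b)] If $a\in\A^m_T$ and each mode $\ell\in T\setminus S$ is contracted with some $g_{\ell,i}$, $i\le m$, the result lies in $\A^m_{T\cap S}$.
\end{enumerate}

An \emph{unknown on $S$} is a symbol that takes values in $V_S$, where $S$ is a nonempty proper subset of $[d]$. An \emph{expression on $G$ over $\A^m$} is a finite sum of monomials $a\,v_1\cdots v_l$, $l\ge0$. In each monomial the $v_j$ are unknowns on disjoint subsets of $G$, and the coefficient $a$ belongs to $\A^m_T$, where $T$ is the rest of $G$. By (a), substituting an expression on $S$ for an unknown on $S$ gives another expression.

\begin{lem}[Elimination]\label{lem:elim}
Let $\Phi$ be an expression on $[d]$ over $\A^0$ in $n$ unknowns, let $v^*$ be fixed values of the unknowns, and let $\epsilon\in(0,1]$. There is $m=\poly(n/\epsilon)$, depending only on $n$, $\epsilon$ and $d$, for which the following holds with probability at least $1/2$. The unknowns can be given values $v'$, with each unknown on $S$ taking its value in $\A^m_S$, such that
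\[
\|\Phi(v')\|_F^2\le(1+\epsilon)\|\Phi(v^*)\|_F^2 .
\]
\end{lem}
\begin{proof}
List the nonempty proper subsets of $[d]$ in order of nonincreasing size. We process them one at a time, maintaining a current expression and current values of its unknowns. At the start of the stage for $S$, two conditions hold. Every unknown is on $S$ or on a later set. The expression is over $\A^{m_0}$, where $m_0$ is the number of Gaussian vectors used so far in each mode, and both the expression and the values depend only on those vectors.

Let $v_1,\dots,v_l$ be the unknowns on $S$, and let $z$ denote the others. A monomial contains at most one of the $v_j$. The current expression can therefore be written as
\[
\Phi_0(z)-\sum_{j=1}^lv_j\Phi_j(z),
\]
where $\Phi_0$ is an expression on $[d]$ and $\Phi_1,\dots,\Phi_l$ are expressions on $\bar S$. Let $F$ and $b_j$ be the current values of $\Phi_0$ and $\Phi_j$.

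Apply Lemma~\ref{lem:sketch} with $m_1$ fresh vectors in each mode, accuracy $\epsilon'=2^{-d-1}\epsilon$ and failure probability $2^{-d-1}$. If it succeeds, it gives arrays
\[
\tilde v_j=\sum_{i=m_0+1}^{m_0+m_1}\gamma_{ij}\,Fg^i,\qquad\gamma_{ij}\in\mathbb R .
\]
Using $\tilde v_j$ as the value of $v_j$ multiplies the squared norm of the expression by at most $1+\epsilon'$.

We claim that $\tilde v_j$ is the value of an expression $\Psi_j$ on $S$ whose unknowns are on proper subsets of $S$. Since $g^i$ is a product over modes, contracting a monomial of $\Phi_0$ with $g^i$ contracts each of its factors separately. There are three kinds of factor.
\begin{itemize}
\item The coefficient, on a set $T$, contracts to an element of $\A^{m_0+m_1}_{T\cap S}$, by (b).
\item The current value of an unknown on a set disjoint from $S$ contracts to a scalar. We absorb this scalar into the coefficient.
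\item The current value of an unknown on a set $T$ that meets $S$ contracts to an array on $T\cap S$. Since $|T|\le|S|$ and $T\ne S$, the set $T\cap S$ is a proper subset of $S$. We introduce a new unknown on $T\cap S$, and take this array as its current value.
\end{itemize}
This proves the claim, with at most one new unknown for each old unknown and each index $i$.

Substitute $\Psi_j$ for $v_j$, for every $j$. From now on the new unknowns are treated as independent of $z$. The resulting expression is over $\A^{m_0+m_1}$, and all its unknowns are on sets later than $S$. Its current value is $F-\sum_j\tilde v_jb_j$. This completes the stage.

There are fewer than $2^d$ stages, so all succeed with probability at least $1/2$. After the last stage no unknown remains. Composing the substitutions therefore replaces each original unknown on $S$ by an expression on $S$ without unknowns, that is, by an element of $\A^m_S$. Call these values $v'$. The final expression is $\Phi(v')$, so
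\[
\|\Phi(v')\|_F^2\le(1+\epsilon')^{2^d}\|\Phi(v^*)\|_F^2\le(1+\epsilon)\|\Phi(v^*)\|_F^2 .
\]

It remains to bound $m$. If a stage starts with at most $n_0$ unknowns, we may take $m_1=\lceil8\cdot3^d4^{d+1}n_0^2/\epsilon\rceil$. The stage then ends with at most $n_0(1+m_1)$ unknowns. Iterating these deterministic bounds fewer than $2^d$ times gives $m=\poly(n/\epsilon)$.
\end{proof}

To prove the theorem, choose $\bm X^*\in\M_\cc$ with $\|\bm Z-\bm X^*\|_F^2\le\dist^2(\bm Z,\M_\cc)+\zeta/4$. The array $\bm Z$ is its own slice on $[d]$. Hence $\Phi=\bm Z-\sum_ia_ib_i$ is an expression over $\A^0$ in at most $2r$ unknowns. Apply Lemma~\ref{lem:elim} with the factors of $\bm X^*$ as values. With probability at least $1/2$, the infimum in Step 3 is at most $(1+\epsilon)\dist^2(\bm Z,\M_\cc)+\zeta/2$. This proves \eqref{eq:fit}. The linear variant minimizes exactly over a larger set, so it satisfies \eqref{eq:fit} as well.

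The slices, their products and all the inner products that are needed take $N\poly(r/\epsilon)$ operations. These determine the projection in the linear variant. They also give the coefficients of the objective in Step 3, a nonnegative quartic in $\poly(r/\epsilon)$ variables. For a quartic in $\nu$ variables that is bounded below, quantifier elimination and sampling find the infimum, and a point within any prescribed positive tolerance of it, in $\exp(\nu^{O(1)})$ operations \citep[Chapters 13 and 14]{BPR06}. This gives the stated running time.\qed

\section{Proof of Theorem~\ref{thm:oracle}}
Put $\bm\Delta=\tilde{\bm Y}-\bm X$.

\begin{lem}[Noise level]\label{lem:noise}
Under Assumptions~\ref{a:bounded} and \ref{a:rate}, there is an absolute constant $C_0\ge1$ such that, with probability at least $1-1/(2N)$, we have $\|\bm\Delta\|_\cc\le\lambda_\cc$ for every nonempty model $\cc$.
\end{lem}
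\begin{proof}
We use Corollary 3.12 and Remark 3.13 of \citet{BvH16}. Let $\bm H$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $a$. If the variances in each row sum to at most $v$, then
\[
\mathbb P\big[\|\bm H\|_{\op}\ge C\sqrt v+x\big]\le n\exp\{-x^2/(Ca^2)\}\qquad\text{for all }x\ge0 .
\]

Replace each $E_{ij}$ by zero when $|E_{ij}|>\sqrt{8\log N}$. With probability at least $1-2N^{-3}$ this changes nothing. The entries of $\bm\Delta$ remain independent and centered. Their variances are at most $(\alpha^2+\sigma^2)/\tau$, and they are bounded by $a=C(\alpha+\sigma)\sqrt{\log N}/\tau$.

Fix a configuration and let $D=pq+N/(pq)$, so that $2\sqrt N\le D\le N$. Apply the inequality to the symmetric dilation of $\mathcal R_{p,q}[\bm\Delta]$, with $x$ a large multiple of $a\sqrt{\log N}$. With probability at least $1-N^{-4}$,
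\[
\|\mathcal R_{p,q}[\bm\Delta]\|_{\op}\le C(\alpha+\sigma)\big(\sqrt{D/\tau}+\tau^{-1}\log N\big).
\]
Assumption~\ref{a:rate} gives $\tau^{-1}\log N\le\sqrt{D/\tau}$. There are at most $N$ configurations, and $3N^{-3}\le1/(2N)$. Finally, $D\le D_\cc$ for every model that contains $(p,q)$.
\end{proof}

From a Gaussian start, $O(\log N)$ power iterations find half the spectral norm with probability at least $1/2$. By Theorem~\ref{thm:fit}, each run of Algorithm~\ref{alg:fit} also succeeds with probability at least $1/2$. Over all models there are at most $(2r\epsilon^{-1}\log N)^{C_k}$ calls to Steps 5 and 9. With the prescribed repetitions, all of them succeed with probability at least $1-1/(2N)$, whatever the data. The same count gives the running time.

We work on the intersection of this event and that of Lemma~\ref{lem:noise}. The rest of the proof is deterministic.

\begin{lem}[Fixed model]\label{lem:fixed}
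For every $\cc\in\mathfrak M(r,k)$,
\[
\|\hat{\bm X}_\cc-\bm X\|_F^2\le(1+20\eta)\dist^2(\bm X,\M_\cc)+\kappa\lambda_\cc^2 .
\]
\end{lem}
\begin{proof}
The claim is trivial for the empty model. Otherwise fix $\bm X^*\in\M_\cc$, and write
\[
b=\|\bm X-\bm X^*\|_F,\qquad \lambda=\lambda_\cc,\qquad e_t=\|\bm X-\bm X_t\|_F .
\]

\emph{The greedy step.} If $\theta_j>4\lambda$, then $\langle\bm X-\bm Z_j,\bm U_j\rangle\ge\theta_j-\lambda\ge3\theta_j/4$. Hence
\[
\|\bm X-\bm Z_{j+1}\|_F^2\le\|\bm X-\bm Z_j\|_F^2-\theta_j^2/2 .
\]
Either the inner loop stops with $\theta_j\le4\lambda$, or it makes $J$ such steps and $\min_j\theta_j^2\le2e_t^2/J$. Since $\|\bm X-\bm Z_j\|_\cc\le2\theta_j+\lambda$, the matrix chosen in Step 8 satisfies
\begin{equation}\label{eq:greedy}
\|\bm X-\bm Z\|_F\le e_t,\qquad \|\bm X-\bm Z\|_\cc\le9\lambda+3e_t/\sqrt J .
\end{equation}

\emph{The refit.} Let $u=e_t+b+\lambda$, so that $\|\bm Z-\bm X^*\|_F\le u$. By \eqref{eq:fit},
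\[
\|\bm Z-\bm X_{t+1}\|_F^2-\|\bm Z-\bm X^*\|_F^2\le\eta u^2+\lambda^2 .
\]
In particular $\|\bm Z-\bm X_{t+1}\|_F\le2u$, and so $\|\bm X_{t+1}-\bm X^*\|_F\le3u$. Expanding the squares gives the identity
\[
e_{t+1}^2-b^2=\|\bm Z-\bm X_{t+1}\|_F^2-\|\bm Z-\bm X^*\|_F^2+2\langle\bm Z-\bm X,\ \bm X_{t+1}-\bm X^*\rangle .
\]
The matrix $\bm X_{t+1}-\bm X^*$ has at most $2r'$ terms, all with configurations in $\cc$. By \eqref{eq:dual} and \eqref{eq:greedy}, the last term is at most
\[
6Ku\big(9\lambda+3u/\sqrt J\big)\le54Ku\lambda+\eta u^2\le2\eta u^2+729K^2\lambda^2/\eta .
\]
Using $u^2\le3(e_t^2+b^2+\lambda^2)$, we obtain
\[
e_{t+1}^2\le9\eta\,e_t^2+(1+9\eta)b^2+731K^2\lambda^2/\eta .
\]

Now $9\eta\le0.09$ and $e_0^2\le\alpha^2N$. Iterating $L$ times gives
\[
e_L^2\le\alpha^2+\frac{(1+9\eta)b^2+731K^2\lambda^2/\eta}{1-9\eta}\le(1+20\eta)b^2+\kappa\lambda^2,
\]
where we used $\alpha\le\lambda$. Take the infimum over $\bm X^*$.
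\end{proof}

Fix $\cc\in\mathfrak M(r,k)$, and put $e=\|\hat{\bm X}_\cc-\bm X\|_F$ and $\hat e=\|\hat{\bm X}-\bm X\|_F$. Substituting $\tilde{\bm Y}=\bm X+\bm\Delta$ in \eqref{eq:ic} gives
\[
\hat e^2+\kappa\lambda_{\hat\cc}^2\le e^2+\kappa\lambda_\cc^2+2\langle\bm\Delta,\ \hat{\bm X}-\hat{\bm X}_\cc\rangle .
\]
The matrix $\hat{\bm X}-\hat{\bm X}_\cc$ has at most $2r'$ terms in at most $2k$ configurations. By \eqref{eq:dual} and Lemma~\ref{lem:noise}, the last term is at most
\[
2K(\hat e+e)\max(\lambda_{\hat\cc},\lambda_\cc)\le2\eta(\hat e^2+e^2)+\kappa(\lambda_{\hat\cc}^2+\lambda_\cc^2).
\]
Thus $(1-2\eta)\hat e^2\le(1+2\eta)e^2+2\kappa\lambda_\cc^2$. Lemma~\ref{lem:fixed} and $\eta=\epsilon/100$ now give
\begin{equation}\label{eq:final}
\|\hat{\bm X}-\bm X\|_F^2\le(1+\epsilon)\dist^2(\bm X,\M_\cc)+4\kappa\lambda_\cc^2 .
\end{equation}
This is the stated inequality. The bounds on $K_*$ follow from \eqref{eq:tuning}, with $r'=r$ for Algorithm~\ref{alg:fit} and $r'\le(2r/\epsilon)^{C_k}$ for the linear variant.\qed

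\section{Proof of Theorem~\ref{thm:lower}}
Among the configurations in $\cc$, take one whose rearrangement has the longest side. Up to transposition this rearrangement is $n_1\times n_2$, with $n_1n_2=N$ and $n_2\ge D_\cc/(2r)$. Put
\[
\beta=\frac{\tau\alpha^2}{\max(\alpha,\sigma)^2}\le\frac12,\qquad
s=\min\Big\{n_1,\Big\lfloor\frac1{2\beta}\Big\rfloor\Big\}\ge\min\Big\{n_1,\frac1{4\beta}\Big\}.
\]
Let $x\in\mathbb R^{n_1}$ have $s$ entries equal to $\alpha$ and the others zero. Draw $\bm X$ so that the columns of its rearrangement are $\pm x$, with independent uniform signs. Then $\bm X\in\M_\cc$, and its entries are bounded by $\alpha$.

Fix a column and condition on the other signs. Let $f_+$ and $f_-$ be the densities of the data under the two signs, with respect to a common dominating measure. The two laws differ at $s$ independent entries. At each of them the Hellinger affinity is
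\[
1-\tau+\tau e^{-\alpha^2/(2\sigma^2)}\ge1-\beta,
\]
where the exponential is read as zero if $\sigma=0$. Hence $\int\sqrt{f_+f_-}\ge1-s\beta\ge1/2$. By the Cauchy--Schwarz inequality, $\int\min(f_+,f_-)\ge\frac12(\int\sqrt{f_+f_-})^2\ge1/8$.

Every vector $y$ satisfies $\frac12(\|y-x\|_F^2+\|y+x\|_F^2)\ge s\alpha^2$. The expected squared error in the column is therefore at least $s\alpha^2/8$. Summing over the $n_2$ columns gives
\[
\mathbb E\|\bm X'-\bm X\|_F^2\ge\frac18\min\Big\{\alpha^2N,\ \frac{\max(\alpha,\sigma)^2\,n_2}{4\tau}\Big\}
\ge\frac18\min\Big\{\alpha^2N,\ \frac{(\alpha+\sigma)^2D_\cc}{32\,r\tau}\Big\}.
\]
The supremum over $\bm X$ is at least this average.\qed

\section{Proof of Theorem~\ref{thm:select}}
Work on the event used in the proof of Theorem~\ref{thm:oracle}, and put $\omega=\sqrt\kappa\,\lambda_{\cc_0}$. Lemma~\ref{lem:fixed} and \eqref{eq:final} give
\[
\|\hat{\bm X}_{\cc_0}-\bm X\|_F\le\omega,\qquad \|\hat{\bm X}-\bm X\|_F\le2\omega .
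\]
So $\cc_0$ satisfies the constraint in \eqref{eq:select}. It follows that $D_{\check\cc}\le D_{\cc_0}$ and $\lambda_{\check\cc}\le\lambda_{\cc_0}$. Therefore
\[
\|\hat{\bm X}_{\check\cc}-\bm X\|_F\le3\omega+2\omega=5\omega,
\]
and $25\omega^2\le7K_*(\alpha+\sigma)^2D_{\cc_0}/\tau$.

Finally, $\hat{\bm X}_{\check\cc}\in\M_{\check\cc}$. If $\check\cc\ne\cc_0$, the definition of the gap gives $\psi\|\bm X\|_F\le5\omega$. This is impossible under the last condition of the theorem.\qed

\end{document}
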